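\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Lang}{\ensuremath{\forall^{\pi}_{0,2}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\rk}{\mathrm{rk}}

\title{A decidability dichotomy for existential and monadically recursive operators in a quantified fragment of set theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cantone and Longo proved that their quantified fragment of set theory with ordered pairs is decidable, and that the operators domain, range, image, and composition make it undecidable. We classify its extensions by all operators on sets and binary maps that are defined by existential first-order formulae or, more generally, by monadic recursive rules. The \emph{deficiency} of an operator is the number of elements that must be added to a finite set, in the worst case, to witness all values of the operator lying in that set. Finitely many operators of the above kind preserve the decidability of satisfiability if and only if each has finite deficiency. The same criterion governs satisfiability by hereditarily finite sets. In the decidable cases both problems are in $\Sigma_2^p$, and they are \textsc{NP}-complete for quantifier prefixes of bounded length. For existential operators the criterion is itself decidable. The decidable extensions include domain on tournaments and image on partial orders of bounded width, applied to any number of maps, and they can force infinite models.
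\end{abstract}

\section{Introduction}\label{INTRO}

A decision procedure for a fragment of set theory is useful when the constructs of actual specifications can be written in that fragment. Much of \emph{Computable Set Theory} \cite{CFO89} therefore consists in enlarging a decidable language by one construct after another, until undecidability is reached. Constructs on \emph{maps}, that is, on sets of ordered pairs, matter especially in knowledge representation.

In the absence of quantifiers, the operators domain, range, and image can be handled \cite{CS91}. Restricted quantifiers were studied in \cite{BFOS81} and combined with ordered pairs in \cite{CLN11}. Cantone and Longo \cite{CL12} (see also \cite{CL14}) then introduced the two-sorted language \Lang. They showed that its satisfiability problem is in \textsc{NExpTime}, and is \textsc{NP}-complete when quantifier prefixes have bounded length. They also showed that two literals of any one of the forms $x\subseteq\dom(f)$, $x\subseteq\range(f)$, $y\subseteq f[x]$, $h\subseteq f\circ g$ make it undecidable, and they proposed the study of further extensions, notably by transitive closure.

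These results concern particular operators and do not say what separates the harmless ones from the others. In this paper we answer that question for every operator on sets and maps defined by an existential formula or by monadic recursion. This class contains all the operators just named.

Suppose that a finite set $X$ is given, and that we must add elements to it so that every value of the operator lying in $X$ has a witness. For the domain of an arbitrary map, each element of $X$ may need a witness of its own. For the domain of a tournament one new element always suffices, because at most one element of $X$ has no successor in $X$. We call the worst-case number of new elements the \emph{deficiency} of the operator. Our main result (Theorem~\ref{MAIN}) says that a finite family of operators in the above class gives a decidable extension of \Lang\ exactly when each member has finite deficiency. In that case the problem is in $\Sigma^p_2$, and it remains \textsc{NP}-complete for bounded prefixes. In particular, operators of this class that are decidable separately are decidable together. Table~\ref{EXAMPLES} lists some instances.

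\begin{table}[h]
\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
Operator & Maps to which it may be applied & Satisfiability\\
\hline
$\cup$, $\cap$, $\setminus$, inverse, restrictions & all & decidable \cite{CL12}\\
domain, range, image, composition & all & undecidable \cite{CL12}\\
transitive closure & all & undecidable (cf.\ \cite{IRRSY04})\\
\hline
domain, range & tournaments, e.g.\ strict linear orders & decidable\\
domain, range & no $w+1$ elements pairwise unrelated & decidable\\
image & strict partial orders of width $\le w$ & decidable\\
image & interval orders & decidable\\
image & tournaments & undecidable\\
$f\circ f$ & strict linear orders & undecidable\\
\hline
\end{tabular}
\end{center}
\caption{Instances of the dichotomy ($w$ is fixed). The decidable rows can be freely combined.}\label{EXAMPLES}
\end{table}

The decidable side is the harder one. The new languages can say that a linear order has no maximum, so they lack the finite model property. Moreover, the infinite models that we build must keep membership well founded.

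From the viewpoint of first-order logic, we are adding $\forall^*\exists^*$ axioms to the Bernays--Sch\"onfinkel--Ramsey class with binary predicates. The classification by quantifier prefixes \cite{BGG97} does not distinguish among the axioms we consider. The generalizations of that class in \cite{SC10,SVW16,Voi19} have the finite model property. The closest decidable fragments without it that we know are those of Elad, Padon, and Shoham \cite{EPS24,ES26}. They allow function symbols, but they have a single order relation, and apart from the order axioms they use one variable of the ordered sort. Here there may be any number of orders, tournaments, and other maps, linked by arbitrary universal conditions. That transitive closure can make $\exists^*\forall^*$ sentences undecidable is known from \cite{IRRSY04}. We show that the same holds for every monadic recursion that does not collapse to an existential formula.

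Several ideas in the proof come from elsewhere. We turn finite deficiency into a probability distribution on witnesses by a sample compression argument \cite{LW86} and the minimax theorem, much as in \cite{MY16}. For tournaments such distributions are classical \cite{FR95}. We then pass to a limit in the manner of the theory of dense graph limits \cite{LS06}. Finally, we extract a finite description of a model using the box argument of Erd\H{o}s \cite{Erd64} and the Ramsey theorem for ordered structures. The undecidability proofs use dominoes, as in \cite{CL12}.

Section~\ref{PREL} fixes notation and recalls two known results. Section~\ref{LANG} defines the languages and states the dichotomy. Its two halves are proved in Sections~\ref{DECPROC} and~\ref{UNDEC}. Section~\ref{CONC} discusses what is left open.

\section{Preliminaries}\label{PREL}

We use \emph{set variables} and \emph{map variables}. Following \cite{CL12}, an \emph{interpretation} consists of a pairing function $\pi$ on the von Neumann universe and an assignment of sets to variables, in which map variables receive sets of $\pi$-pairs. The term $[x,y]$ is evaluated by $\pi$. An interpretation is \emph{finite} if it uses Kuratowski's pairs and assigns only hereditarily finite sets. The \emph{satisfiability problem} (s.p.) asks whether a formula has a model, and the \emph{finite s.p.} asks whether it has a finite one.

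For a first-order structure $A$ and $X\subseteq A$, we write $A[X]$ for the substructure induced on $X$, and $A-b$ for $A[A\setminus\{b\}]$. Tuples are sometimes identified with their sets of entries. The \emph{atomic type} of a tuple is the set of atomic formulae, including equalities, that it satisfies.

Let $T$ be a finite set. A \emph{diagram} over $T$ is a graph whose vertices are linearly ordered and labelled by elements of $T$. A \emph{copy} of a diagram in another one must preserve order, labels, edges, and non-edges. Applying the theorem of Ne\v{s}et\v{r}il--R\"odl and Abramson--Harrington in turn to each diagram with two vertices gives the following.

\begin{fact}[\cite{NR77,AH78}]\label{RAMSEY}
For every finite diagram $\Delta$ and finite set $\Gamma$ there is a finite diagram $\Delta'$ with this property. Whenever the pairs of vertices of $\Delta'$ are coloured by $\Gamma$, there is a copy of $\Delta$ in which the colour of a pair depends only on its two labels, taken in order, and on whether it is an edge.
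\end{fact}

A \emph{domino system} $(D,H,V)$ consists of a finite set $D$ and two functions $H,V$ from $D$ to its subsets. A \emph{tiling} of $\nat^2$, or of $\Z_n^2$, is a function $t$ into $D$ such that $t(i+1,j)\in H(t(i,j))$ and $t(i,j+1)\in V(t(i,j))$ for all $i,j$.

\begin{fact}[\cite{GK72}; see also \cite{BGG97}]\label{DOMINO}
The domino systems that tile some $\Z_n^2$ and those that do not tile $\nat^2$ are recursively inseparable.
\end{fact}

\section{The languages $\Lang[\F]$}\label{LANG}

The atoms of \Lang\ are $x\in y$, $x=y$, $[x,y]\in f$, and $f=g$, where $x,y$ are set variables and $f,g$ are map variables. A \emph{universal simple-prenex formula} is a Boolean combination of atoms preceded by quantifiers of the forms $(\forall x\in z)$ and $(\forall[x,y]\in f)$, where no bounding variable $z$ is itself quantified. Existential simple-prenex formulae are defined dually. The formulae of \Lang\ are the Boolean combinations of simple-prenex formulae.

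\begin{definition}[Operators]
Let $\sigma$ be a finite list of unary and binary relation symbols, and let $k\in\{1,2\}$. An \emph{operator} $F$ assigns to each $\sigma$-structure $A$, possibly empty, a relation $F(A)\subseteq A^k$, and commutes with isomorphisms.
\begin{itemize}
\item $F$ is \emph{existential} if it is defined by a formula $\exists y_1\ldots\exists y_l\,\psi(\bar x,\bar y)$ with $\psi$ quantifier-free. Negation and equality are allowed in $\psi$. A tuple $\bar y$ satisfying $\psi(\bar a,\bar y)$ is a \emph{witness} for $\bar a$.
\item $F$ is \emph{inductive} if it is defined by finitely many rules
\[
\mathsf P_i(y)\leftarrow\delta(\bar x,y,\bar y')\wedge \mathsf P_{i_1}(y'_1)\wedge\dots\wedge \mathsf P_{i_b}(y'_b),
\]
where $\mathsf P_1,\dots,\mathsf P_r$ are new unary symbols, $0\le b\le|\bar y'|$, and $\delta$ is a quantifier-free $\sigma$-formula. Here $\bar a\in F(A)$ means that, when $\bar x$ is given the value $\bar a$, some fact $\mathsf P_1(a')$ is derivable in $A$.
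\end{itemize}
\end{definition}

Inductive operators are the flag-and-check programs of \cite{RK13}, with negated input atoms and equalities allowed. Every existential operator is inductive, by means of one rule with $b=0$. Domain, range, image, and composition are existential. Transitive closure is inductive, being defined by
\[
\mathsf P_2(y)\leftarrow f(x_1,y),\qquad \mathsf P_2(y)\leftarrow f(y',y)\wedge \mathsf P_2(y'),\qquad \mathsf P_1(y)\leftarrow y=y'\wedge y=x_2\wedge \mathsf P_2(y').
\]
Since derivations are finite, every inductive operator is \emph{finitary}: $\bar a\in F(A)$ if and only if $\bar a\in F(A[X])$ for some finite $X$ containing $\bar a$. In particular $F(A[X])\subseteq F(A)$ for all $X\subseteq A$.

An \emph{operator atom} is an expression $h=F(u;\bar f)$. Here $u$ is a set variable, and $\bar f$ lists a set variable for each unary symbol of $\sigma$ and a map variable for each binary one. The variable $h$ is a set variable if $k=1$ and a map variable if $k=2$. The atom holds if the value of $h$ is $F(A)$, where $A$ has the value of $u$ as its universe and the restrictions of the values of $\bar f$ as its relations. The parameter $u$ costs nothing: for instance, the usual literal $x=\dom(f)$ amounts to $x=\dom(u;f)\wedge f\subseteq u\times u$ with $u$ fresh.

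For a family $\F$ of operators, $\Lang[\F]$ consists of the Boolean combinations of simple-prenex formulae and operator atoms with operators in $\F$. A \emph{normalized conjunction} is a conjunction of operator atoms and of universal simple-prenex formulae in which no atom $f=g$ occurs.

\begin{definition}[Deficiency]
The \emph{deficiency} of $F$ is the least $d\in\nat$ such that, for every structure $A$ and every finite $X\subseteq A$, there is $Y\subseteq A$ with $|Y|\le d$ and
\[
F(A)\cap X^k\subseteq F(A[X\cup Y]).
\]
If there is no such $d$, the deficiency is infinite.
\end{definition}

\begin{theorem}\label{MAIN}
Let $\F$ be a finite family of inductive operators.
\begin{enumerate}[label=(\roman*)]
\item If every operator in $\F$ has finite deficiency, then the s.p.\ and the finite s.p.\ for $\Lang[\F]$ are in $\Sigma_2^p$. Both are \textsc{NP}-complete for formulae whose quantifier prefixes have length at most a fixed constant.
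\item Otherwise both problems are undecidable. This holds already for normalized conjunctions with at most four operator atoms and with prefix lengths bounded by a constant depending on $\F$.
\end{enumerate}
\end{theorem}

Large deficiency is always exhibited by a simple configuration. A \emph{matching of order $n$} for $F$ consists of a finite structure $B$, tuples $\bar a_1,\dots,\bar a_n\in F(B)$, and distinct elements $b_1,\dots,b_n$ occurring in none of these tuples, such that $\bar a_i\notin F(B-b_i)$ for every $i$.

\begin{lemma}\label{MATCH}
The deficiency of a finitary operator is the supremum of the orders of its matchings. If it is finite, the operator is existential.
\end{lemma}
\begin{proof}
Given a matching, let $X$ consist of the entries of the $\bar a_i$. Any suitable $Y$ must contain all the $b_i$. Conversely, given $A$ and a finite $X$, there is a finite suitable $Y$. Take it minimal under inclusion. Then $Y$ is disjoint from $X$, and deleting any element of $Y$ from $B=A[X\cup Y]$ destroys some tuple of $F(B)\cap X^k$. This is a matching of order $|Y|$.

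If the deficiency is $d$, then $\bar a\in F(A)$ if and only if $\bar a\in F(A[\bar a\bar y])$ for some $\bar y\in A^d$. The last condition depends only on the atomic type of $\bar a\bar y$.
\end{proof}

Let $F$ be defined by $\exists y_1\ldots\exists y_l\,\psi$. In a matching, every witness for $\bar a_i$ contains $b_i$. The matching is \emph{homogeneous} if there are witnesses $\bar y_i$ for the $\bar a_i$ such that $B$ is the union of the \emph{rows} $\bar a_i\bar y_i$, the element $b_i$ has the same position in every row, and the atomic type of $\bar a_i\bar y_i\bar a_j\bar y_j$ is the same for all $i<j$.

\begin{lemma}\label{HOM}
For $F$ as above, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $F$ has infinite deficiency;
\item $F$ has a homogeneous matching of order $l+3$;
\item $F$ has homogeneous matchings of all orders $n\ge3$.
\end{enumerate}
Hence one can decide from $\psi$ whether the deficiency is finite and, if so, compute it.
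\end{lemma}
\begin{proof}
Choose witnesses in a matching. Keeping some of the rows and deleting all elements outside them yields a matching again. So (a) implies (b) by Ramsey's theorem.

Assume (b). Take $n$ rows, and give every increasing pair of them the common atomic type. This defines a structure $B_n$, because the congruence laws for equality involve at most three rows at a time. Any $l+1$ or fewer rows of $B_n$ can be mapped isomorphically, and in order, to rows of the given matching. A witness for $\bar a_i$ in $B_n-b_i$ would lie, together with row $i$, in at most $l+1$ rows. Its image would contradict the matching property. Thus (c) holds, and (c) implies (a) by Lemma~\ref{MATCH}.

Finally, a matching of order $n$ can be taken to have at most $n(k+l)$ elements. So (b) can be tested, and so can the existence of a matching of any given order.
\end{proof}

\section{A decision procedure for operators of finite deficiency}\label{DECPROC}

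In this section $\F$ is a fixed finite family of existential operators of deficiency at most $d$, where $d\ge1$. By Lemma~\ref{MATCH} this covers part (i) of Theorem~\ref{MAIN}.

We first normalize the input formula. Replace each operator atom $h=F(u;\bar f)$ by $h=h'$, with $h'$ fresh, and add the conjunct $h'=F(u;\bar f)$. Guess the truth value of each equality $f=g$ of map variables, substitute it, and add the conjunct $f\subseteq g\wedge g\subseteq f$ or its negation, where $f\subseteq g$ stands for $(\forall[x,y]\in f)([x,y]\in g)$. Then guess truth values of the simple-prenex constituents that make the formula true, and assert them, instantiating existential prefixes with fresh free variables. This takes polynomial time. The input has a (finite) model if and only if some guess gives a normalized conjunction $\varphi$ with a (finite) model.

Next we associate with $\varphi$ a first-order \emph{system}. Each free set variable becomes a constant. The atoms $x\in y$ and $[x,y]\in f$ become $E(x,y)$ and $R_f(x,y)$, and restricted quantifiers become relativized ones. Let $\Phi$ be the resulting set of universal sentences. For any two free set variables $z,z'$, add a constant $e_{zz'}$ and put in $\Phi$ the sentence
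\begin{equation}\label{EXT}
z\ne z'\rightarrow\bigl(E(e_{zz'},z)\leftrightarrow\neg E(e_{zz'},z')\bigr).
\end{equation}
Let $h=F(u;\bar f)$ be the $j$th operator atom, $j=1,\dots,m$. Let $H_j(\bar x)$ be the atom expressing membership of $\bar x$ in $h$. Let $\theta_j(\bar x)$ be the existential formula defining $F$, applied to $\bar f$, with all its free and bound variables relativized to $E(\cdot,u)$. We put the universal sentence $\forall\bar x\,(\theta_j\to H_j)$ in $\Phi$. The system consists of $\Phi$ and the \emph{demands}
\[
\forall\bar x\,\bigl(H_j(\bar x)\to\theta_j(\bar x)\bigr),\qquad j=1,\dots,m.
\]
Adding trivial items if necessary, we assume that there are $c\ge1$ constants and that $m\ge1$. The bound on deficiency gives the following.
\begin{enumerate}[label=\textbf{(D)}]
\item For every $j$, every structure $B$, and every finite $X\subseteq B$ containing the constants, there is $Y\subseteq B$ with $|Y|\le d$ such that every tuple from $X$ that satisfies $\theta_j$ in $B$ does so in $B[X\cup Y]$.
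\end{enumerate}
A structure is \emph{well founded} if its relation $E$ is.

\begin{lemma}\label{SETS}
The conjunction $\varphi$ has a (finite) model if and only if its system has a (finite) well-founded model.
\end{lemma}
\begin{proof}
Given a model of $\varphi$, take as universe the values of the free set variables, their members, and the components of the pairs in the values of the map variables. Interpret $E$ as membership and the $R_f$ in the obvious way. Extensionality provides the $e_{zz'}$.

Conversely, let $A$ be a well-founded model of the system, and let $C_0$ be the set of values of the free set variables of $\varphi$. Choose distinct ordinals $\tau_a$, for $a\in A$, of cardinality greater than $|A|+1$, finite if $A$ is finite. Define by recursion on $E$
\[
a^*=\{b^*:E(b,a)\}\quad(a\in C_0),\qquad a^*=\{b^*:E(b,a)\}\cup\{\tau_a\}\quad(a\notin C_0).
\]
For reasons of size, no $b^*$ equals any $\tau_a$. Suppose that $a\ne b$ and $a^*=b^*$, with $a^*$ of least possible rank. Then $a,b\in C_0$. By (\ref{EXT}) we may assume that some $e$ has $E(e,a)$ and $\neg E(e,b)$. Then $e^*=(e')^*$ for some $e'\ne e$ with $E(e',b)$, contrary to the choice of rank. So $a\mapsto a^*$ is injective, and $b^*\in a^*$ if and only if $E(b,a)$.

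Assign $z^*$ to each free set variable $z$, and assign to $f$ the set of Kuratowski pairs of $a^*,b^*$ with $R_f(a,b)$. Only free variables bound quantifiers or occur in operator atoms, and their values contain no $\tau_a$. Hence this interpretation satisfies $\varphi$. It is finite if $A$ is.
\end{proof}

Let $A$ be a structure, and let $C$ be the set of values of the constants. A \emph{request} is a pair $(j,\bar a)$ with $A\models H_j(\bar a)$. A set $Y$ \emph{serves} it if $A[C\cup\bar a\cup Y]\models\theta_j(\bar a)$. Put $s_0=2md(d+2)$.

\begin{lemma}\label{SAMPLE}
Let $R$ be a finite set of requests in a model $A$ of the system. There is a finitely supported probability distribution on subsets of $A$ of size at most $s_0$ under which each request in $R$ is served with probability at least $1/2$.
\end{lemma}
\begin{proof}
By (D), each $r\in R$ is served by some set $Y_r$ of size at most $d$. Let $U_r$ consist of $Y_r$ and the entries of $r$. By the minimax theorem, it suffices to find, for each distribution on $R$, a subset of $\bigcup_r U_r$ of size at most $s_0$ that serves requests of total probability at least $1/2$.

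Draw $n=2md$ independent requests $r_1,\dots,r_n$, and put $Z_i=\bigcup_{i'\ne i}U_{r_{i'}}$. Let $X$ consist of $C$ and the entries of all the $r_i$. Apply (D), for each $j$, in the structure $A[X\cup\bigcup_iY_{r_i}]$. We obtain $Y\subseteq\bigcup_iY_{r_i}$ with $|Y|\le md$ such that $X\cup Y$ serves every $r_i$. For each element of $Y$, mark one index $i$ such that $Y_{r_i}$ contains it. If $i$ is unmarked, then $Z_i$ contains $Y$ and the entries of the other requests, so $Z_i$ serves $r_i$.

At least half of the indices are unmarked. By symmetry, $Z_1$ serves $r_1$ with probability at least $1/2$. Since $Z_1$ is independent of $r_1$, some value of $Z_1$ is as required.
\end{proof}

Let $t_0\ge1$ be least such that $s=c+t_0s_0$ satisfies $m(2s)^2\,2^{-t_0}\le1/2$. Then $s$ is polynomial in the size of $\varphi$. A \emph{block} of a structure is an $s$-tuple whose first $c$ entries are the values of the constants, in a fixed order. A block $y$ \emph{covers} a pair $(x,x')$ of blocks if it serves all requests with entries in $x\cup x'$.

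\begin{lemma}\label{COVER}
Let $\Omega_0$ be a finite set of blocks of a model $A$ of the system. There is a finitely supported distribution on blocks under which each pair in $\Omega_0^2$ is covered with probability at least $1/2$. If $A$ is finite, it has a substructure with at most $7s$ elements that is a model of the system.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{SAMPLE} to the requests with entries in the blocks of $\Omega_0$. Draw $t_0$ independent sets and list their elements after the constants, repeating a constant to reach length $s$. A pair of blocks has at most $m(2s)^2$ requests, and each is unserved with probability at most $2^{-t_0}$.

If $A$ is finite, let $\Omega_0$ be the set of all blocks and draw seven blocks independently. A given pair of them is covered by none of the other five with probability at most $2^{-5}$. As $\binom72 2^{-5}<1$, in some outcome every pair is covered. A request has at most two entries, so the union of these seven blocks satisfies the demands. It also satisfies $\Phi$, which is universal.
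\end{proof}

This settles finite models. To describe infinite ones we introduce templates.

A \emph{colour} is a set of constant-free atomic formulae in the variables $x_1,\dots,x_s,y_1,\dots,y_s$. Let $\Gamma$ be the set of colours, so that $\log|\Gamma|$ is polynomial in the size of $\varphi$. For blocks $x,y$, let $\chi(x,y)$ be the colour consisting of the formulae they satisfy. All relation symbols are binary, so the triple
\[
\bigl(\chi(x,x'),\ \chi(x,y),\ \chi(x',y)\bigr)
\]
determines the substructure on $x\cup x'\cup y$. In particular it determines whether $y$ covers $(x,x')$. Let $G\subseteq\Gamma^3$ be the set of triples that arise in this way, in some structure, with $y$ covering $(x,x')$.

Given $s$-tuples of ordinals $\eta,\eta'$, assign the \emph{height} $\eta_i$ to $x_i$ and $\eta'_i$ to $y_i$. A colour $\beta$ \emph{respects} $(\eta,\eta')$ if its $E$-atoms form no cycle and, for each atom $E(v,v')$ in $\beta$, the height of $v$ is at most that of $v'$, and is strictly smaller when the atom has the form $E(y_j,x_i)$.

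Let $\kappa\ge3$ bound the number of variables in each sentence of $\Phi$.

\begin{definition}[Templates]
A \emph{template} consists of a finite nonempty set $T$ of labels, colours $\alpha^0_{uv},\alpha^1_{uv}$ for all $u,v\in T$, and vectors $\eta_u\in\nat^s$ for $u\in T$. In a diagram over $T$, the colour \emph{prescribed} for vertices $i<j$ with labels $u,v$ is $\alpha^1_{uv}$ if they are adjacent, and $\alpha^0_{uv}$ otherwise. Blocks $x^i$, one for each vertex, \emph{realize} the diagram if $\chi(x^i,x^j)$ is the prescribed colour whenever $i<j$. The template is \emph{valid} if:
\begin{enumerate}[label=\textbf{(T\arabic*)}]
\item every diagram with $\kappa$ vertices is realized in some structure satisfying $\Phi$;
\item for all $u,v\in T$ and $e\in\{0,1\}$ there is $z\in T$ with $(\alpha^e_{uv},\alpha^0_{uz},\alpha^1_{vz})\in G$;
\item each $\alpha^e_{uv}$ respects $(\eta_u,\eta_v)$.
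\end{enumerate}
\end{definition}

\begin{lemma}\label{SOUND}
If there is a valid template, the system has a well-founded model.
\end{lemma}
\begin{proof}
Take a diagram on $\nat$ such that, for all $i<j$ and $z\in T$, some $n>j$ has label $z$ and is adjacent to $j$ but not to $i$. One is obtained by devoting a new vertex to each triple $(i,j,z)$. Give each vertex a row of $s$ positions. Impose the prescribed colours on pairs of rows, and identify positions declared equal. By (T1) any three rows are consistent. Hence we obtain a structure $B$ whose rows are blocks realizing the diagram.

By (T1) again, any $\kappa$ rows induce a structure satisfying $\Phi$, so $B\models\Phi$. Every request has its entries in two rows $i<j$. By (T2) and the choice of the diagram, some later row covers these two. So $B$ satisfies the demands.

Suppose that $E(b_{n+1},b_n)$ for all $n$, and choose a position representing each $b_n$. By (T3), the heights of these positions never increase, so they are eventually constant. From then on, the strict inequality in (T3) shows that the row numbers never increase, so these too are eventually constant. This gives an $E$-cycle within one row, contrary to (T3).
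\end{proof}

The converse is the main step. Let $t$ be the least integer $t\ge3$ with $t^2|\Gamma|(3/4)^{t-2}<1$. It is polynomial in the size of $\varphi$.

\begin{lemma}\label{COMPLETE}
If the system has a well-founded model, there is a valid template with $t$ labels.
\end{lemma}
\begin{proof}
By the L\"owenheim--Skolem theorem there is a countable well-founded model $A$. Let $\Omega$ be its set of blocks. Choose a countable ordinal $\lambda$ and a function $\rk:A\to\lambda$ such that $E(a,b)$ implies $\rk(a)<\rk(b)$.

\medskip\noindent\emph{Step 1: limits of blocks.}
The space $K=\Gamma^\Omega\times[0,\lambda]^s$, with the order topology on $[0,\lambda]$, is compact and metrizable. Denote the components of $q\in K$ by $q(x)$, for $x\in\Omega$, and $\varrho_1(q),\dots,\varrho_s(q)$. Map each block $y$ to the point $\iota(y)$ with components $\chi(x,y)$ and $\rk(y_i)+1$.

Exhaust $\Omega$ by an increasing sequence of finite sets, and let $\mu_n$ be the corresponding distributions from Lemma~\ref{COVER}. Passing to a subsequence, we may assume that their images under $\iota$ converge weakly to a probability measure $\mu$ on $K$. For $x,x'\in\Omega$ the set below is clopen, and therefore
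\begin{equation}\label{HALF}
\mu\{q:(\chi(x,x'),q(x),q(x'))\in G\}\ge 1/2 .
\end{equation}

Let $\W$ be the set of vectors $w=(w_\alpha)_{\alpha\in\Gamma}$ of non-negative functions in $L^2(K,\mu)$ with $\sum_\alpha w_\alpha=1$. We give it the weak topology, in which it is compact and metrizable. For $x\in\Omega$, let $w^x_\alpha$ be the indicator function of $\{q:q(x)=\alpha\}$. For $\beta\in\Gamma$ put
\[
g_\beta(w,w')=\sum_{(\alpha,\alpha'):\,(\beta,\alpha,\alpha')\in G}\int w_\alpha w'_{\alpha'}\,d\mu .
\]
In each argument separately, $g_\beta$ is weakly continuous, and it is $1$-Lipschitz for the norm $\|w\|_1=\sum_\alpha\int|w_\alpha|\,d\mu$. Inequality (\ref{HALF}) says that $g_{\chi(x,x')}(w^x,w^{x'})\ge1/2$.

Let $P$ be the closure in $K\times\W$ of the set of points $(\iota(x),w^x)$. We speak of blocks lying in a subset of $P$, or converging to a point of $P$, when these images do. For $p\in P$ we write $w^p$ for its second component, and functions on $K$ are applied to $p$ through its first component. Along a further subsequence, the images of the $\mu_n$ converge weakly to a probability measure $\nu$ on $P$, whose projection to $K$ is $\mu$.

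There is a Borel function $W$ from $P\times P$ to probability vectors on $\Gamma$ such that, for every $p$, we have $W(p,q)=w^p(q)$ for $\nu$-almost all $q$. Indeed, take refining finite partitions of $K$ that generate its Borel sets. The average of $w^p$ over the cell containing $q$ is jointly Borel in $(p,q)$. Let $W(p,q)$ be the limit of these averages, or the uniform vector where the limit is undefined. The martingale convergence theorem gives the assertion.

\medskip\noindent\emph{Step 2: limit colours.}
For $p,q_1,\dots,q_n\in P$, let $\Lambda(p;q_1,\dots,q_n)$ be the set of $(\alpha_1,\dots,\alpha_n)$ such that $p$ is the limit of a sequence of blocks $x$ satisfying $q_j(x)=\alpha_j$ for all $j$.

\smallskip\noindent\textbf{Claim A.} \emph{If $\beta\in\Lambda(p;q)$, then $g_\beta(w^p,w^q)\ge1/2$ and $\beta$ respects $(\varrho(p),\varrho(q))$.}
\smallskip

Take blocks $x^n\to p$ with $q(x^n)=\beta$, and blocks $y^{n'}\to q$. For each $n$ we have $\chi(x^n,y^{n'})=\beta$ for all large $n'$. Let first $n'$ and then $n$ tend to infinity. Separate continuity gives $g_\beta(w^p,w^q)\ge1/2$. Each $E$-atom of $\beta$ gives an inequality between ranks, which passes to the limit as a weak inequality between heights. An atom $E(y_j,x_i)$ gives $\rk(y^{n'}_j)+1\le\rk(x^n_i)$, and so $\varrho_j(q)\le\rk(x_i^n)$. As $[0,\varrho_i(p)]$ is open, $\rk(x^n_i)+1\le\varrho_i(p)$ for large $n$. Thus $\varrho_j(q)<\varrho_i(p)$. Finally, $\beta$ has no $E$-cycle because it occurs in $A$. This proves Claim A.

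\smallskip\noindent\textbf{Claim B.} \emph{For $\nu^{n+1}$-almost all $(p,q_1,\dots,q_n)$, every $\bar\alpha$ with $\prod_jW_{\alpha_j}(p,q_j)>0$ belongs to $\Lambda(p;q_1,\dots,q_n)$.}
\smallskip

Fix $\bar\alpha$ and an open set $U$ from a countable base of $P$. Let $M\subseteq K^n$ be the closed set of those $\bar q$ for which no block $x$ in $U$ satisfies $q_j(x)=\alpha_j$ for all $j$. The function
\[
J(w)=\int_M\prod_j w_{\alpha_j}(q_j)\,d\mu^n(\bar q)
\]
is continuous on $\W$. This is clear if $M$ is replaced by a finite disjoint union of measurable rectangles. Such unions approximate $M$ in measure, and the integrand lies in $[0,1]$, so $J$ is a uniform limit of continuous functions. Now $J(w^x)=0$ for all blocks $x$ in $U$, and hence $J(w^p)=0$ for all $p\in U$. By Fubini's theorem, the tuples with $p\in U$, $\bar q\in M$, and $\prod_jW_{\alpha_j}(p,q_j)>0$ form a null set. Outside the union of these countably many null sets, positivity of the product implies that every neighbourhood of $p$ contains a suitable block. This proves Claim B.

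\medskip\noindent\emph{Step 3: colours between distinct labels.}
Let $T=\{1,\dots,t\}$. Draw points $p_u$, for $u\in T$, independently from $\nu$. Given these, draw colours $\alpha^e_{uv}$, for $u\ne v$ and $e\in\{0,1\}$, independently from the distributions $W(p_u,p_v)$.

Fix $\beta$ and $u,v$, which may be equal, and condition on $p_u,p_v$. The events $(\beta,\alpha^0_{uz},\alpha^1_{vz})\in G$, for $z\notin\{u,v\}$, are then independent, and each has probability $g_\beta(w^{p_u},w^{p_v})$. If this number is at least $1/4$, they all fail with probability at most $(3/4)^{t-2}$. We take a union bound over $u,v,\beta$ and use the choice of $t$. As there are finitely many possible tables of colours, we can fix one table $(\alpha^e_{uv})_{u\ne v}$ and a Borel set $Z\subseteq P^T$ of positive measure such that, for all $\bar p\in Z$:
\begin{enumerate}[label=\textbf{(Z\arabic*)}]
\item $W_{\alpha^e_{uv}}(p_u,p_v)>0$ whenever $u\ne v$ and $e\in\{0,1\}$;
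\item for all $u,v,\beta$ with $g_\beta(w^{p_u},w^{p_v})\ge1/4$, some $z\notin\{u,v\}$ has $(\beta,\alpha^0_{uz},\alpha^1_{vz})\in G$.
\end{enumerate}
The function $\varrho$ takes countably many values. Also, $\W$ is covered by countably many closed $\|\cdot\|_1$-balls of radius $1/8$, and these are weakly closed. So we can shrink $Z$, keeping its measure positive, to ensure that
\begin{enumerate}[label=\textbf{(Z3)}]
\item $\varrho(p_u)=\varrho(p'_u)$ and $\|w^{p_u}-w^{p'_u}\|_1\le1/4$ for all $\bar p,\bar p'\in Z$ and $u\in T$.
\end{enumerate}
Let $\eta_u$ be the common value of $\varrho(p_u)$.

Call $\beta$ \emph{admissible for $(u,v)$} if $\beta\in\Lambda(p_u;p'_v)$ for some $\bar p,\bar p'\in Z$. In that case Claim A and (Z3) give $g_\beta(w^{p_u},w^{p_v})\ge1/4$. By (Z2) and Claim A, we conclude:
\begin{equation}\label{ADM}
\begin{minipage}{0.85\textwidth}
if $\beta$ is admissible for $(u,v)$, then it respects $(\eta_u,\eta_v)$, and $(\beta,\alpha^0_{uz},\alpha^1_{vz})\in G$ for some $z\notin\{u,v\}$.
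\end{minipage}
\end{equation}

\smallskip\noindent\textbf{Claim C.} \emph{For every diagram on $\{1,\dots,n\}$, with labels $u_1,\dots,u_n$, there are blocks $x^1,\dots,x^n$ of $A$ such that, for $i<j$, the colour $\chi(x^i,x^j)$ is admissible for $(u_i,u_j)$, and is the prescribed colour if $u_i\ne u_j$.}
\smallskip

Consider the arrays $(p_{u,i})_{u\in T,\,i\le n}$ of points of $P$ all of whose transversals $(p_{u,i(u)})_{u\in T}$ lie in $Z$. Replace the $t$ coordinates of $Z$, one after another, by $n$ independent copies, and apply Jensen's inequality each time. This shows that these arrays have measure at least $\nu^t(Z)^{n^t}>0$. Put $q_i=p_{u_i,i}$. We may choose the array so that, for each $i$, the conclusion of Claim B holds for $q_i$ and the points $q_j$ with $j>i$ and $u_j\ne u_i$.

If $u_i\ne u_j$, then $q_i$ and $q_j$ lie on a common transversal, so (Z1) applies to them. Hence, for each $i$, there is a sequence of blocks $x\to q_i$ such that $q_j(x)$ is the colour prescribed for $(i,j)$ whenever $j>i$ and $u_j\ne u_i$. Pass to a subsequence on which $q_j(x)$ has a constant value $\beta_{ij}$ for every $j>i$. Then $\beta_{ij}\in\Lambda(q_i;q_j)$ is admissible for $(u_i,u_j)$. Now choose $x^1,x^2,\dots$ successively from these sequences, taking $x^j$ so close to $q_j$ that $\chi(x^i,x^j)=q_j(x^i)=\beta_{ij}$ for all $i<j$. This proves Claim C.

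\medskip\noindent\emph{Step 4: colours between equal labels.}
Let $\Delta$ be a finite diagram containing a copy of every diagram with $\kappa$ vertices, and take $\Delta'$ from Fact~\ref{RAMSEY}. Apply Claim C to $\Delta'$, and colour each pair $i<j$ by $\chi(x^i,x^j)$. In some copy of $\Delta$, the colour of a pair depends only on its labels and its adjacency. For distinct labels it is the prescribed colour. For equal labels we take it as the definition of $\alpha^0_{uu}$ and $\alpha^1_{uu}$.

Now $\Delta$ is realized in $A$, which gives (T1). Every $\alpha^e_{uv}$ occurs in this realization, and so is admissible for $(u,v)$. Thus (\ref{ADM}) gives (T2) and (T3). Finally, replace the at most $ts$ ordinals occurring in the $\eta_u$ by their positions in increasing order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MAIN}(i)]
Guess a normalized conjunction and form its system. By Lemmas~\ref{SETS}, \ref{SOUND}, and~\ref{COMPLETE}, it has a model if and only if there is a valid template with $t$ labels, whose heights may be taken below $ts$. Such a template has polynomial size, and we guess it.

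Since $\F$ is fixed, each $\theta_j$ has a bounded number of variables. So (T2) and (T3) can be checked in polynomial time. Condition (T1) says that, for every diagram with $\kappa$ vertices, the prescribed colours consistently define a structure on $\kappa$ blocks, and every assignment in this structure satisfies the matrix of every sentence of $\Phi$. This is a \textsc{coNP} condition. It can be checked in polynomial time if $\kappa$ is bounded, which is the case when prefix lengths are bounded.

For the finite s.p.\ we use Lemma~\ref{COVER}. We guess a structure with at most $7s$ elements, and check that $E$ is acyclic and that the demands and $\Phi$ hold. The same bounds apply. Both problems are \textsc{NP}-hard, as in \cite{CL12}, since propositional variables can be simulated by atoms $x_i\in z$.
\end{proof}

For $\F=\emptyset$, the bound $\Sigma_2^p$ is the one expected of Bernays--Sch\"onfinkel--Ramsey sentences of bounded arity. The content of part (i) is that the operators do not raise it.

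\section{The undecidable extensions}\label{UNDEC}

We isolate what is needed to encode dominoes. Fix $r\ge1$ and a set variable $N$, and call the elements of $\{1,\dots,r\}\times N$ \emph{nodes}. A set of nodes is represented by $r$ set variables, and a binary relation on nodes by $r^2$ map variables. A universal statement about nodes is then a conjunction of universal simple-prenex formulae with quantifiers bounded by $N$.

\begin{definition}[Counters]
A \emph{counter} is a normalized conjunction, with a distinguished binary relation $S$ on nodes, such that:
\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item in every model there are nodes $\xi_0,\xi_1,\ldots$, not necessarily distinct, with $S(\xi_i,\xi_{i+1})$ for all $i$;
\item for every $n\ge1$ there are a finite model and a function $\ell$ from its nodes to $\Z_n$ such that $S(\xi,\xi')$ implies $\ell(\xi')=\ell(\xi)+1$.
\end{enumerate}
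\end{definition}

\begin{lemma}\label{COUNTER}
For any counter, the s.p.\ and the finite s.p.\ are undecidable for its conjunctions with universal simple-prenex formulae of prefix length at most three.
\end{lemma}
\begin{proof}
Given a domino system $(D,H,V)$, introduce a relation $Q_a$ on nodes for each $a\in D$. State that every pair of nodes belongs to some $Q_a$. State also that no nodes satisfy
\begin{align*}
&Q_a(\xi,\zeta)\wedge S(\xi,\xi')\wedge Q_{a'}(\xi',\zeta)&&\text{with }a'\notin H(a),\quad\text{or}\\
&Q_a(\xi,\zeta)\wedge S(\zeta,\zeta')\wedge Q_{a'}(\xi,\zeta')&&\text{with }a'\notin V(a).
\end{align*}
If these statements and the counter have a common model, we tile $\nat^2$ by placing at $(i,j)$ any $a$ with $Q_a(\xi_i,\xi_j)$. If $t$ tiles $\Z_n^2$, we obtain a finite model from (C2) by letting $Q_a(\xi,\zeta)$ hold when $t(\ell(\xi),\ell(\zeta))=a$. Fact~\ref{DOMINO} now applies.
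\end{proof}

\begin{lemma}\label{EXCOUNTER}
If $F$ is existential and has infinite deficiency, then $\Lang[\{F\}]$ contains a counter with at most $2k$ operator atoms.
\end{lemma}
\begin{proof}
Let $F$ be defined by $\exists y_1\ldots\exists y_l\,\psi$, and let $B_n$, for $n\ge3$, be the homogeneous matchings built in Lemma~\ref{HOM}. They all have the same atomic type of pairs of rows.

Suppose that position $e$ of one row holds the same element as position $e'$ of a later row. By homogeneity, position $e$ of rows $1$ and $2$ both equal position $e'$ of row $3$. So position $e$ holds the same element in all rows. Thus each element is either common to all rows, in a fixed position, or private to one row. The $b_i$ are private. Some entry of $\bar a_i$ is private too, since otherwise $\bar y_1$ would be a witness for $\bar a_2$ avoiding $b_2$. Hence $\bar a_i$ is obtained by substituting its $g\le k$ distinct private entries into a fixed pattern $\bar a(v_1,\dots,v_g)$, which is one of
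\[
(v_1),\qquad(v_1,v_1),\qquad(v_1,v_0),\qquad(v_0,v_1),\qquad(v_1,v_2).
\]
Here $v_0$ stands for a common entry, and will be a free variable of the counter.

We take $r=1$, so that the nodes are the members of $N$. We use map variables $S$ and $L$ and, for $\epsilon\in\{0,1\}$ and $1\le j\le g$, variables $N_{\epsilon j}$, $u_{\epsilon j}$, $\bar f_{\epsilon j}$, $h_{\epsilon j}$. Let $\psi_{\epsilon j}$ be $\psi$ written with the variables $\bar f_{\epsilon j}$. Call $\bar v=(v_1,\dots,v_g)$ an \emph{$\epsilon$-state} if $[v_1,v_g]\in L$ and $v_j\in N_{\epsilon j}$ for all $j$. The counter states the following, for all $\epsilon$ and $j$.
\begin{enumerate}[label=(\arabic*)]
\item $N_{\epsilon j}\subseteq N$, and a tuple $\bar z$ of free variables is a $0$-state.
\item $h_{\epsilon j}=F(u_{\epsilon j};\bar f_{\epsilon j})$, and $\bar a(\bar v)$ belongs to $h_{\epsilon j}$ for every $\epsilon$-state $\bar v$.
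\item For every $\epsilon$-state $\bar v$ and all $y_1,\dots,y_l\in u_{\epsilon j}$,
\[
\psi_{\epsilon j}(\bar a(\bar v),\bar y)\rightarrow\bigvee_i\bigl(y_i\in N_{1-\epsilon,j}\wedge[v_1,y_i]\in S\bigr).
\]
\item For all $v,y,y'\in N$, if $[v,y]\in S$ and $[v,y']\in S$ then $[y,y']\in L$.
\end{enumerate}
Given an $\epsilon$-state $\bar v$, conditions (2) and (3) provide, for each $j$, an element $v'_j\in N_{1-\epsilon,j}$ with $[v_1,v'_j]\in S$. By (4), $\bar v'$ is a $(1-\epsilon)$-state. Starting from $\bar z$ and following first components, we obtain (C1).

For (C2), let $n'\ge3$ be any multiple of $n$. Choose distinct hereditarily finite sets $v_0$ and $v_{i,j}$, for $i\in\Z_{2n'}$ and $1\le j\le g$. Let $N$ consist of the $v_{i,j}$, and call $i$ the level of $v_{i,j}$. Let $N_{\epsilon j}$ consist of the $v_{i,j}$ with $i\equiv\epsilon\pmod2$. Let $L$ relate nodes of equal level, and let $S$ relate each node to all nodes of the next level. Put $z_j=v_{0,j}$.

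For each $\epsilon,j$, let $u_{\epsilon j}$ and $\bar f_{\epsilon j}$ be the universe and the relations of a copy of $B_{n'}$, built on hereditarily finite sets, in which
\[
\bar a_i=\bar a(v_{2i+\epsilon,1},\dots,v_{2i+\epsilon,g}),\qquad b_i=v_{2i+\epsilon+1,j}\qquad(i=1,\dots,n').
\]
Such a copy exists because the private entries of the $\bar a_i$ and the $b_i$ are all distinct. Let $h_{\epsilon j}$ be the value of $F$ on this copy. Conditions (1), (2), and (4) are immediate. Condition (3) holds because every witness for $\bar a_i$ contains $b_i$. The level modulo $n$ is the required function $\ell$.
\end{proof}

\begin{lemma}\label{INDCOUNTER}
If $F$ is inductive but not existential, then $\Lang[\{F\}]$ contains a counter with one operator atom.
\end{lemma}
\begin{proof}
Let the rules use $\mathsf P_1,\dots,\mathsf P_r$. We identify the fact $\mathsf P_i(a)$ with the node $(i,a)$. The \emph{stage} of a fact is the least depth of a derivation of it, where rules with $b=0$ have depth $0$. Underivable facts have stage $\infty$.

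Suppose that, for some $n$, whenever $\bar a\in F(A)$ some $\mathsf P_1$-fact had stage below $n$. Unfolding the rules would then give an existential definition of $F$. So for every $n$ there are $A$ and $\bar a\in F(A)$ such that all $\mathsf P_1$-facts have stage at least $n$. We may take $A$ finite, since passing to the elements of one derivation cannot lower any stage.

The counter uses a set $O$ of nodes and two relations $S$ and $\preceq$ on nodes. It states the following.
\begin{enumerate}[label=(\arabic*)]
\item $h=F(N;\bar f)$, and a tuple $\bar x$ of free variables belongs to $h$.
\item Consider any instance in $N$ of a rule, with head $\xi$, whose formula $\delta$ is true. If $b=0$ then $\xi\in O$. If $b>0$ then $\xi\preceq\zeta$ or $S(\zeta,\xi)$ for some fact $\zeta$ of its body.
\item If $\xi\preceq\zeta$ and $\zeta\in O$, then $\xi\in O$. If $\xi\preceq\zeta$ and $S(\zeta',\zeta)$, then $\xi\preceq\zeta'$ or $S(\zeta',\xi)$.
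\item $S((1,a),\xi)$ for all $a\in N$ and $\xi\in O$.
\end{enumerate}
In a model, call a node \emph{reachable} if some finite $S$-walk leads to it from a node in $O$. By (3) and induction on the length of the walk, if $\zeta$ is reachable and $\xi\preceq\zeta$, then $\xi$ is reachable. By (2) and induction on stages, every derivable fact is reachable. By (1), some node $(1,a)$ is therefore reachable, and (4) closes the walk to it into a cycle. This gives (C1).

For (C2), take a finite $A$ and $\bar a$ as above, built on hereditarily finite sets. Use them to interpret $N$, $\bar f$, and $\bar x$, and let $h$ be $F(A)$. Let $\ell(\xi)$ be the minimum of $n-1$ and the stage of $\xi$. Define
\[
\xi\in O\iff\ell(\xi)=0,\qquad\xi\preceq\zeta\iff\ell(\xi)\le\ell(\zeta),\qquad S(\zeta,\xi)\iff\ell(\xi)\equiv\ell(\zeta)+1\pmod n .
\]
For (2), a body fact $\zeta$ with $\ell(\zeta)$ greatest satisfies $\ell(\xi)\le\ell(\zeta)+1$. Condition (3) follows from the definitions, and (4) holds because $\ell(1,a)=n-1$ for all $a$.
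\end{proof}

\begin{proof}[Proof of Theorem~\ref{MAIN}(ii)]
Take an operator in $\F$ of infinite deficiency. Lemma~\ref{EXCOUNTER} or Lemma~\ref{INDCOUNTER} provides a counter, and Lemma~\ref{COUNTER} applies to it.
\end{proof}

Both counters use only the inclusion of $h$ in the value of $F$. For a set-valued operator, two such inclusions suffice, as in the result of \cite{CL12} for $\dom$. For transitive closure, one suffices.

\begin{corollary}\label{LARGEST}
Among the extensions of \Lang\ by families of existential operators there is a largest decidable one, namely the extension by all existential operators of finite deficiency. Its s.p.\ and finite s.p.\ are decidable even when the defining formulae are part of the input.
\end{corollary}
\begin{proof}
Lemma~\ref{HOM} computes $d$ from the input, and the procedure of Section~\ref{DECPROC} is uniform in $d$ and in the defining formulae. Any further existential operator gives undecidability by Theorem~\ref{MAIN}(ii).
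\end{proof}

The dichotomy also tells us on which maps an undecidable operator may safely be used. Let $F$ be existential, and let $\gamma$ be a universal $\sigma$-sentence. The assertion that $\gamma$ holds in the structure given by $u$ and $\bar f$ is a simple-prenex formula $\gamma(u;\bar f)$. A formula \emph{uses $F$ under $\gamma$} if each of its atoms $h=F(u;\bar f)$ is a top-level conjunct and is accompanied by the conjunct $\gamma(u;\bar f)$.

\begin{corollary}\label{RESTRICT}
The s.p.\ for the formulae of $\Lang[\{F\}]$ that use $F$ under $\gamma$ is decidable if and only if the matchings for $F$ in models of $\gamma$ have bounded order. The same holds for the finite s.p. Any finitely many decidable cases can be combined, with the complexity bounds of Theorem~\ref{MAIN}(i).
\end{corollary}
\begin{proof}
Put $F^\gamma(A)=F(A)$ if $A\models\gamma$, and $F^\gamma(A)=A^k$ otherwise. This operator is existential, and it can replace $F$ in the formulae under consideration. In models of $\gamma$, the matchings for $F^\gamma$ and for $F$ coincide. In a matching for $F^\gamma$ on a structure $B\not\models\gamma$, each $B-b_i$ satisfies $\gamma$. So any tuple violating $\gamma$ contains all the $b_i$, and the order is at most the number of variables of $\gamma$.

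If the orders are bounded, $F^\gamma$ has finite deficiency and Theorem~\ref{MAIN}(i) applies. Otherwise Lemma~\ref{EXCOUNTER} gives a counter for $F^\gamma$. Since $B_{n'}\models\gamma$ for all large $n'$, it remains a counter when the conjuncts $\gamma(u_{\epsilon j};\bar f_{\epsilon j})$ are added.
\end{proof}

We can now verify the lower part of Table~\ref{EXAMPLES}. In a matching for $\dom$, the element $b_i$ is the only successor of $a_i$. Hence the $a_i$ are distinct and pairwise unrelated. This gives the two rows for domain, and range is symmetric.

In a matching for the image $f[z]$, the element $b_i$ is the only predecessor of $a_i$ that lies in $z$. If $f$ is a strict partial order, the $a_i$ form an antichain, so their number is at most the width. In an interval order, $b_1<a_1$ and $b_2<a_2$ imply $b_1<a_2$ or $b_2<a_1$, so the order of the matching is at most one.

On tournaments, image has matchings of every order: let $z$ consist of the $b_i$, with arcs from $b_i$ to $a_i$ and from $a_j$ to $b_i$ for $j\ne i$. On linear orders, $f\circ f$ has the matchings $a_1<b_1<a'_1<a_2<b_2<a'_2<\cdots$, with tuples $(a_i,a_i')$.

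Finally, the formula stating that $u$ is nonempty, that $f$ is a strict linear order on $u$, and that $u=\dom(u;f)$ belongs to a decidable extension. It is satisfiable and has no finite model.

\section{Conclusions and open problems}\label{CONC}

For operators on sets and maps defined by existential formulae or by monadic recursion, one combinatorial quantity determines whether they can be added to \Lang. Finite deficiency gives a decision procedure, for arbitrary as well as for hereditarily finite models, and infinite deficiency gives undecidability of both problems.

Three cases lie outside our classification. The first is that of relations with three or more arguments. The sampling argument of Lemma~\ref{SAMPLE} adapts to them, but templates rely on the fact that a structure is determined by its pairs of blocks. We do not know whether finite deficiency still makes the unrestricted s.p.\ decidable.

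The second is recursion that defines maps rather than sets. Part (i) of Theorem~\ref{MAIN} holds for all finitary operators of finite deficiency, and so covers this case. The counter of Lemma~\ref{INDCOUNTER}, however, would need relations between pairs.

The third is that of first-order operators that are not preserved under extensions. Each of them can be composed from existential operators and complement, so our theorem applies when the intermediate operators are also admitted into the language. A criterion for such an operator taken alone remains to be found.

\end{document}
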